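\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,bm}
\usepackage{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\A}{\mathscr{A}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{defi}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[The Critical Group Size for Low Rank Matrix Recovery]{The Critical Group Size for Low Rank Matrix Recovery With Flexible Group Sparse Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper, we determine how large the groups of the flexible group sparse regularizer (FLGSR) must be for low rank matrix recovery to have no spurious local minimizers. Let an $n\times n$ matrix of rank $r$ be observed through $p$ Gaussian measurements, and put $\rho=p/(2n)$ and $\kappa=\rho/r$. For the FLGSR that reduces to the Schatten-$q$ quasi-norm on single columns, $1/2\le q<1$, we prove that the critical group size is $(1-q+o(1))\rho/\log_2\kappa$, as $\kappa\to\infty$ with $n/r$ at least a fixed power of $\kappa$. With smaller groups, there are exponentially many spurious local minimizers. This includes Schatten-$q$ minimization itself, for which the conclusion holds for all $0<q<1$. With slightly larger groups whose boundaries avoid a window around $\rho$, every local minimizer recovers the true matrix. We also show that a window of the same order suffices for all strictly increasing concave penalties, for unequal groups and, with a stable error bound, for noisy data.
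\end{abstract}

\maketitle

\section{Introduction}

The low rank matrix recovery (LRMR) problem asks for a matrix $M\in\R^{n\times n}$ of rank at most $r$, given a linear map $\A:\R^{n\times n}\to\R^p$ and a vector $\bm b$ with $|\A(M)-\bm b|\le\sigma$. For Gaussian $\A$, nuclear norm minimization solves it once $p$ exceeds a constant multiple of $nr$ \cite{RFP10,CP11}. Nonconvex surrogates such as the Schatten-$q$ quasi-norm approximate the rank more closely and are widely used. To avoid singular value decompositions, Fan et al. \cite{FDCU19} and Jia et al. \cite{JFWZ21} expressed such surrogates as penalties on the individual columns of a factorization $C=XY^T$.

Yu, Bai and Zhang \cite{YBZ24} proposed to penalize groups of columns instead. Write $X=[X_1,\ldots,X_s]$ and $Y=[Y_1,\ldots,Y_s]$ with $X_i,Y_i\in\R^{n\times n_i}$ and $\sum_in_i\ge n$. With the Frobenius group norm used in their algorithm, their flexible group sparse regularizer (FLGSR) leads to
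\begin{equation}\label{P}
\min_{X,Y}\ \Psi(X,Y):=\frac12\sum_{i=1}^sn_i\big(\phi_1(\|X_i\|_F)+\phi_2(\|Y_i\|_F)\big),\quad\mbox{s.t.}\quad|\A(XY^T)-\bm b|\le\sigma .
\end{equation}
In their experiments, groups of moderate size recover images better than single columns. Their analysis concerns global minimizers and convergence to stationary points. It leaves open whether a local minimizer of \eqref{P} is close to $M$, and how the group size should be chosen.

The existing theory of local minimizers does not settle these questions, for two reasons. 1) The benign landscape theorems in \cite{BNS16,GJZ17,MZ26,M26} treat factorized least squares with no regularizer or with the nuclear norm. They need a lower isometry bound at the width of the factors, which fails once the factors have more degrees of freedom than there are measurements. 2) For nonconvex surrogates, the known results are conditional. Giampouras et al. \cite{GVRH20} transferred local minimizers from a factorized model to the Schatten-$q$ model. Valtonen \"Ornhag et al. \cite{VOH18} gave sufficient conditions for global optimality for a particular penalty. Chen et al. \cite{CSZ26} bounded the error of certain critical points of rank at most $r$.

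On the negative side, all basic feasible solutions are local minimizers in $\ell_q$ minimization of vectors \cite{GJY11}. For matrices the question is harder, since singular vectors can rotate. Exponentially many spurious minimizers were constructed for specially designed completion problems in \cite{YZLS22}. McRae and Zhang \cite{MZ26} observed spurious minimizers numerically for the factorized nuclear norm model with Gaussian measurements and intermediate widths.

In this paper, we show that the group size decides whether \eqref{P} has spurious local minimizers. Put
\[
\rho=\frac p{2n},\qquad\kappa=\frac\rho r,\qquad k_*=\frac{\rho}{\log_2\kappa}.
\]
Matrices of rank $\rho$ have about $p$ degrees of freedom, so we call $\rho$ the interpolation rank, and $\kappa$ is the oversampling ratio. For Gaussian $\A$, large $\kappa$ and $n$ large compared with $\rho$, our contributions are the following.
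\begin{itemize}
\item[(1)] If no sum of group sizes falls in a window of length about $k_*$ at $\rho$, then every local minimizer of \eqref{P} recovers $M$, exactly for $\sigma=0$ and stably otherwise (Theorem \ref{thm:gen}). This holds simultaneously for all $M$ and all strictly increasing concave penalties. Nothing is assumed about the rank of the minimizer or the condition number of $M$.
\item[(2)] With small groups and $\phi_1=\phi_2=t^{2q}$, $0<q<1$, there are $e^{cp}$ well separated spurious local minimizers (Theorem \ref{thm:neg}). In particular, this is true of Schatten-$q$ minimization, even when the restricted isometry constant of order $2r$ is arbitrarily small.
\item[(3)] For $1/2\le q<1$ we locate the transition exactly. The smallest group size without spurious local minimizers is $(1-q+o(1))k_*$ (Corollary \ref{cor}). For the group lasso penalty $\phi_1=\phi_2=t$, it is $(1+o(1))p/(4n\log_2\kappa)$.
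\end{itemize}

Informally, the constant arises as follows. Matrices of rank $(1-\gamma)\rho$ that are far from $M$ can fit the data to accuracy $\epsilon\approx2^{-1/(2\gamma)}$, and no better. If a group ends at this rank, the next group only has to absorb the residual. Its marginal cost is then $\epsilon^{q-1}$ times that of the earlier groups. A step toward $M$ adds to it about $\kappa^{-1/2}$ times the nuclear norm removed from the earlier groups. The step is therefore blocked when $\epsilon^{q-1}>\sqrt\kappa$, that is, when $\gamma\rho<(1-q)k_*$.

\textbf{Notation.} We write $|\cdot|$ for the Euclidean norm, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. The singular values $\sigma_1(H)\ge\sigma_2(H)\ge\cdots$ are padded with zeros. We put $\|H\|_{>j}=\sum_{i>j}\sigma_i(H)$, which is the nuclear norm distance from $H$ to the matrices of rank at most $j$. A frame is a matrix with orthonormal columns. The $p\times n^2$ matrix of $\A$ has independent $N(0,1/p)$ entries, $r\ge1$ is an integer, and
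\[
L=\log\kappa,\qquad\beta=L^{-2},\qquad J=\lceil(1+\beta)\rho\rceil .
\]
\emph{We assume throughout that $n\ge L^3\rho$ and that $\kappa$ exceeds a constant depending only on the parameters declared fixed.} Constants $c>0$ and those in $O(\cdot)$ and $\lesssim$ depend only on these parameters. The symbol $o(1)$ refers to $\kappa\to\infty$, uniformly in $n,p,r$. Note that $\rho\ge\kappa$, $r=o(k_*)$ and $\beta\rho=o(k_*)$. ``With high probability'' means with probability $1-O(e^{-c\sqrt n})$.

\section{Flexible group sparse regularizer and its critical group size}

\begin{defi}
A continuous function $\phi:[0,\infty)\to[0,\infty)$ is \emph{admissible} if $\phi(0)=0$, $\phi$ is strictly increasing, and $t\mapsto\phi(\sqrt t)$ is concave. The FLGSR of $C$ is $G(C)=\inf_{C=XY^T}\Psi(X,Y)$.
\end{defi}

Examples are $t^{2q}$ with $0<q\le1$ and $\log(1+t/\theta)$. It was shown in \cite{YBZ24} that $G$ is a spectral function, but its form was identified only for single columns. We first record the general formula.

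\begin{theorem}\label{thm:formula}
Let $\phi_1,\phi_2$ be admissible and $\psi(t)=\inf_{\lambda>0}\frac12\big(\phi_1(\lambda\sqrt t)+\phi_2(\sqrt t/\lambda)\big)$. For an ordering $\pi$ of the groups, cut $\sigma_1(C),\sigma_2(C),\ldots$ into consecutive blocks of the corresponding sizes, and let $a_i^\pi$ be the sum of the block of group $i$. Then $G(C)=\min_\pi\sum_in_i\psi(a_i^\pi)$.
\end{theorem}
\begin{proof}
See Appendix \ref{app}.
\end{proof}

Our first main result covers arbitrary penalties and group sizes.

\begin{theorem}\label{thm:gen}
Fix $\eta>0$. With high probability, the following holds for all admissible $\phi_1,\phi_2$ and all group sizes such that no subsum $\sum_{i\in I}n_i$ lies in the interval
\[
\big(\rho-(1+\eta)k_*,\ \rho+\eta k_*\big).
\]
Whenever $\rank(M)\le r$ and $|\A(M)-\bm b|\le\sigma$, every local minimizer of \eqref{P} satisfies
\[
\|XY^T-M\|_F\le\sqrt\kappa\,\sigma .
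\]
\end{theorem}

For sharp results we specialize. Let $(P_{q,k})$ be problem \eqref{P} with $\phi_1=\phi_2=t^{2q}$, with $\lceil n/k\rceil$ groups of size $k$, and with $\sigma=0$ and $\bm b=\A(M)$. A local minimizer is \emph{spurious} if $XY^T\ne M$. By Theorem \ref{thm:formula},
\begin{equation}\label{g}
g(C):=k^{-q}G(C)=k\sum_i\bar\sigma_i(C)^q,\qquad\bar\sigma_i(C)=\frac1k\sum_{j=(i-1)k+1}^{ik}\sigma_j(C).
\end{equation}

\begin{theorem}\label{thm:pow}
Fix $q\in(0,1)$ and $\eta>0$. With high probability, the following holds for every $k\le\rho/4$ that has no multiple in
\[
\big(\rho-(1-q+\eta)k_*,\ \rho+\eta k_*\big).
\]
For every $M$ of rank at most $r$, problem $(P_{q,k})$ has no spurious local minimizer.
\end{theorem}

\begin{theorem}\label{thm:neg}
Fix $q\in(0,1)$, put $\vartheta=\min\{1-q,1/2\}$, and fix $\eta\in(0,\vartheta/2)$. Suppose that
\begin{equation}\label{dim}
n\ge\rho\,\kappa^{8/(q(1-q))},
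\end{equation}
and that $k$ has a multiple in $[\rho-(\vartheta-\eta)k_*,\ \rho-\eta k_*]$, which is automatic if $k\le(\vartheta-2\eta)k_*$. Let $M\ne0$ be deterministic with $\rank(M)\le r$ and $\|M\|_F^2\ge r\|M\|^2/L$.

Then with high probability $g$ has at least $e^{cp}$ local minimizers $C$ on $\{C:\A(C)=\A(M)\}$ with $g(C)>g(M)$. They lie at Frobenius distance at least $\|M\|_F$ from $M$ and from each other. Each of them is the product $XY^T$ at a spurious local minimizer of $(P_{q,k})$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $q\in[1/2,1)$ and $\eta\in(0,1-q)$, and assume \eqref{dim}. Let $k_{\rm crit}$ be the least $k$ such that $(P_{q,k})$ has no spurious local minimizer for any $M$ of rank at most $r$. With high probability,
\[
(1-q-\eta)\frac{\rho}{\log_2\kappa}\le k_{\rm crit}\le(1-q+\eta)\frac{\rho}{\log_2\kappa}.
\]
\end{corollary}
\begin{proof}
For the lower bound, take $M$ with $r$ equal singular values, and apply Theorem \ref{thm:neg} with $\eta/2$ and a union bound over $k$. For the upper bound, put $\eta'=\eta/4$, $R=\lceil\rho+\eta'k_*\rceil$, $m=\lfloor R/((1-q+3\eta')k_*)\rfloor$ and $k=\lceil R/m\rceil$. Then $m$ is of order $L$ and $k=(1-q+3\eta'+o(1))k_*$. Moreover $mk\ge R$ and $(m-1)k\le R+m-k\le\rho-(1-q+\eta')k_*$. So Theorem \ref{thm:pow} applies with $\eta'$.
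\end{proof}

\begin{remark}
For $k=1$ we have $g(C)=\sum_j\sigma_j(C)^q$. Theorem \ref{thm:neg} thus applies to Schatten-$q$ minimization and to its factorized forms, such as those of \cite{FDCU19} with $q=1/2$ and $q=2/3$. The exponent in \eqref{dim} is not optimized. For constant $\kappa$, the condition allows $r$ to be proportional to $n$.
\end{remark}

\begin{remark}
The proof of Theorem \ref{thm:gen} only uses local minimality among points with the same value of $\A(XY^T)$. It therefore gives $\|XY^T-M\|_F\le\sqrt\kappa|\A(XY^T-M)|$ for penalty formulations with any data fitting term. The capped functions of \cite{YBZ24} are not strictly increasing. For them, the theorem covers the local minimizers whose groups lie below the cap. It covers all local minimizers once an arbitrarily small positive multiple of $t^2$ is added to the penalty.
\end{remark}

\section{Gaussian measurements near the interpolation rank}

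We use the following standard facts \cite{Gor88,Led01,Mau91,Ver18}. Here $Z$ is a $p\times N$ matrix with independent $N(0,1/p)$ entries, $w(S)$ is the Gaussian width, and Lipschitz constants refer to the Frobenius norm.
\begin{itemize}
\item[(G1)] For $S$ in the unit ball, $\sup_S|Zx|\le1+w(S)/\sqrt p+t$. For $S$ in the unit sphere, $\inf_S|Zx|\ge\sqrt{1-1/p}-w(S)/\sqrt p-t$. For $N\ge p$, $\sigma_p(Z)\ge\sqrt{N/p}-1-t$. Each bound fails with probability at most $e^{-pt^2/2}$. The nuclear norm unit ball of $\R^{n\times n}$ has width at most $2\sqrt n$.
\item[(G2)] A $1$-Lipschitz function of $Z$ exceeds its mean by $t$ with probability at most $e^{-pt^2/2}$. If two sets of matrices are at distance at least $t$, the product of their probabilities is at most $e^{-pt^2/4}$.
\item[(G3)] A $1$-Lipschitz function of a uniform element of $SO(N)$ deviates from its mean by $t$ with probability at most $2e^{-cNt^2}$.
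\item[(G4)] A subset of the unit ball of an $N$-dimensional normed space contains a $t$-net with at most $(3/t)^N$ points, for $0<t<1$.
\end{itemize}

\begin{lemma}\label{lem:basic}
With high probability, for all $E\in\R^{n\times n}$ and $z\in\R^p$:
\begin{itemize}
\item[(a)] $|\A(E)|\lesssim\|E\|_F+\|E\|_*/\sqrt\rho$;
\item[(b)] $\|E\|_F\lesssim|\A(E)|+\|E\|_*/\sqrt\rho$;
\item[(c)] $|z|/(3\sqrt\rho)\le\|\A^*z\|\lesssim|z|$;
\item[(d)] $z=\A(E')$ for some $E'$ with $\rank(E')\le9\rho$ and $\|E'\|_F\le2|z|$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a) and (b), apply (G1) to $\{\|E\|_F\le1,\|E\|_*\le\sqrt\rho\}$ and $\{\|E\|_F=1,\|E\|_*\le\sqrt\rho/4\}$, whose widths are at most $\sqrt{2p}$ and $\sqrt{2p}/4$. The upper bound in (c) is dual to (a). The lower bound follows from $\sqrt n\|\A^*z\|\ge\|\A^*z\|_F$ and $\sigma_p(\A)\ge n/(2\sqrt p)$. For (d), apply (G1) to the matrices supported on the first $\lceil8\rho\rceil$ rows, a space of dimension at least $4p$.
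\end{proof}

\begin{lemma}\label{lem:few}
Let $\lambda=\sqrt{N/p}-1\ge\sqrt{8/p}$ and $1\le\ell<p$. Then $\sigma_{p-\ell}(Z)\le\lambda/4$ has probability at most $2e^{-p\ell\lambda^2/64}$.
\end{lemma}
\begin{proof}
By (G1), the set $\{\sigma_p\ge\lambda/2\}$ has probability at least $1/2$. By Mirsky's inequality, its distance from $\{\sigma_{p-\ell}\le\lambda/4\}$ is at least $\sqrt\ell\lambda/4$. Now use (G2).
\end{proof}

\subsection{Lower isometry below the interpolation rank}

A direct net argument gives the next lemma with an exponent of order $1/a$. We need the sharp exponent.

\begin{lemma}\label{lem:iso}
Fix $a>0$ and $\alpha>1/(2a)$. With high probability, for all $H$ and all integers $0\le h\le\rho-ak_*$,
\[
\|H\|_F\le\kappa^\alpha\big(|\A(H)|+\|H\|_{>h}/\sqrt\rho\big).
\]
\end{lemma}
\begin{proof}
We may take $h=\lfloor\rho-ak_*\rfloor$. Put $m=h+\lceil\beta\rho\rceil$ and $N=2nm=(1-\gamma)p$, so that $\gamma=(a+o(1))/\log_2\kappa$. Fix $\alpha'\in(1/(2a),\alpha)$ and let $t=\kappa^{-\alpha'}$. Identify pairs $x=(X,Y)$ of $n\times m$ matrices with points of $\R^N$, and let $\mathcal X=\{x:\|X\|_F^2=\|Y\|_F^2=m\}$. For $x\in\mathcal X$ define
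\[
\mathcal D_x(\dot X,\dot Y)=\dot XY^T+X\dot Y^T,\qquad T_x=\A\mathcal D_x,\qquad\Gamma_x=\beta I_N+T_x^TT_x .
\]
The squared singular values of $\mathcal D_x$ sum to $n|x|^2=N$.

\emph{Step 1. A uniform determinant bound.} The Gram determinant of $j$ independent $N(0,I_p/p)$ vectors has mean $p!/((p-j)!\,p^j)$. Expand $\det\Gamma_x$ in principal minors in a singular basis of $\mathcal D_x$. Maclaurin's inequality and $p^i/i!\le L^ie^{p/L}$ give
\[
\E\det\Gamma_x\le\sum_{j=0}^N\binom Nj\beta^{N-j}\frac{p!}{(p-j)!\,p^j}\le\frac{p!}{p^p}\,e^{p/L}L^{\gamma p}(1+1/L)^N=e^{-(1-o(1))p}.
\]
By Jensen's inequality, $\E\log\det\Gamma_x\le-(1-o(1))p$. The gradient of $T\mapsto\log\det(\beta I+T^TT)$ has spectral norm at most $L$, so this function is $L$-Lipschitz in the nuclear norm. Hence $\log\det\Gamma_x$ is $L\sqrt p$-Lipschitz in $\A$. It exceeds its mean by $p/L$ with probability at most $e^{-p^2/(2L^4)}$.

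This allows a union bound over a $\beta\sqrt m$-net of $\mathcal X$ with $e^{O(p\log L)}$ points. By Lemma \ref{lem:basic}(a) for rank one matrices, $\|T_x-T_{x'}\|_*\le\sqrt p\|T_x-T_{x'}\|_F\lesssim\sqrt{pn}|x-x'|$. So passing to the net changes $\log\det\Gamma_x$ by $O(p/L)$. With high probability,
\begin{equation}\label{det}
\log\det\Gamma_x\le-(1-o(1))p\quad\mbox{for all }x\in\mathcal X .
\end{equation}

\emph{Step 2. A first moment.} Let $\pi=N(0,I_N/n)$ and
\[
f(E)=\frac p2\log\Big(1+\frac{\|E\|_F^2}{mt^2}\Big)-\frac{p|\A(E)|^2}{2mt^2},\qquad\mathcal Z=\int e^{f(XY^T)}\,d\pi(X,Y).
\]
Since $\E e^{f(E)}=1$ for each $E$, we have $\log\mathcal Z\le p/L$ with high probability.

\emph{Step 3. One nearly annihilated matrix makes $\mathcal Z$ large.} Suppose that $\rank(E)\le m$, $\|E\|_*=m$ and $|\A(E)|\le\beta t\sqrt m$. Write $E=XY^T$ with $x=(X,Y)\in\mathcal X$. With $\A$ fixed, let
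\[
v=(\dot X,\dot Y)\sim N(0,\Sigma),\qquad\Sigma=\frac{t^2}{2n}\Gamma_x^{-1}\preceq\frac{t^2}{2n\beta}I,\qquad E_v=E+\mathcal D_xv+\dot X\dot Y^T .
\]
Then $\E|T_xv|^2\le mt^2$ and $\E\|\mathcal D_xv\|_F^2\le mt^2/\beta$. Means of convex functions increase with the covariance, so
\[
\E\|\dot X\dot Y^T\|_F^2\le m\,\E(\|\dot X\|^4+\|\dot Y\|^4)\lesssim mt^4/\beta^2=o(mt^2).
\]
With Lemma \ref{lem:basic}(a), this yields $\E|\A(E_v)|^2\le(1+o(1))mt^2$. Since $\|E\|_F\ge\sqrt m$, Markov's inequality gives $\|E_v\|_F\ge(1-\beta)\sqrt m$ except with probability $O(t^2/\beta^3)$. Therefore $\E f(E_v)\ge p\log(1/t)-p/2-o(p)$. By \eqref{det}, the relative entropy of $N(x,\Sigma)$ with respect to $\pi$ is
\[
\tfrac12\big(n|x|^2+n\tr\Sigma-N-\log\det(n\Sigma)\big)\le N\log(1/t)+\tfrac p2\log2-\tfrac p2+o(p).
\]
By the Gibbs variational inequality, $\log\mathcal Z$ is at least $\E f(E_v)$ minus this entropy. Thus
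\[
\log\mathcal Z\ge\gamma p\log(1/t)-\tfrac p2\log2-o(p)=\big(a\alpha'-\tfrac12-o(1)\big)p\log2,
\]
which contradicts Step 2. Together with Lemma \ref{lem:basic}(b), this shows $\|E\|_F\lesssim|\A(E)|/(\beta t)$ whenever $\rank(E)\le m$.

Finally, write $H=E+E'$ with $E$ a best approximation of rank at most $m$. Then $\|E'\|_*\le\|H\|_{>h}$ and $\|E'\|\le\|H\|_{>h}/(\beta\rho)$, so $\|E'\|_F\le L\|H\|_{>h}/\sqrt\rho$. Applying Lemma \ref{lem:basic}(a) to $E'$ completes the proof, as $\kappa^{\alpha-\alpha'}$ absorbs the powers of $L$.
\end{proof}

\subsection{Curvature above the interpolation rank}

The next lemma provides second order descent directions once $J$ columns are available. A few columns move along a prescribed pair $(u_0,v_0)$, and the others restore the linearized constraint. Put $\Delta=\lfloor\beta\rho/2\rfloor$ and $J_1=J-\Delta$. A \emph{direction} $e$ consists of vectors $\xi_j,\xi_j'\in\R^n$ for $1\le j\le J_1$ and scalars $t_j$ for $J_1<j\le J$, with $|e|^2=\sum(|\xi_j|^2+|\xi_j'|^2)+2\sum t_j^2$. Given $U=[u_0,\ldots,u_J]$, $V=[v_0,\ldots,v_J]$, $\theta\in[0,1]^{J_1}$ and $z\ne0$, set
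\begin{align*}
\mathcal L(e)&=\sum_{j\le J_1}(\xi_jv_j^T+u_j\xi_j'^T)+\sum_{j>J_1}t_j(u_0v_j^T+u_jv_0^T),\\
B(e)&=2\sum_{j\le J_1}\theta_j\,\xi_j^T\frac{\A^*z}{\|\A^*z\|}\xi_j'+2\sum_{j>J_1}t_j^2 .
\end{align*}

\begin{lemma}\label{lem:curv}
With high probability, for all $\theta$, all $z\ne0$ and all $U,V$ within spectral distance $\beta^4$ of frames, there is a unit direction $e$ with $\A\mathcal L(e)=0$ and $B(e)\ge\beta^2/100$.
\end{lemma}
\begin{proof}
\emph{Step 1. Fixed parameters.} Fix frames $U,V$, a vector $\theta$ and a unit vector $z$. Let $\mathcal E$ be the space of directions with $U^T\xi_j=V^T\xi_j'=0$ for all $j$. Its dimension is $N=2J_1(n-J-1)+\Delta\ge(1+\beta/3)p$. Since $\mathcal L$ is an isometry on $\mathcal E$, the map $T=\A\mathcal L|_{\mathcal E}$ is a $p\times N$ Gaussian matrix.

Condition on $\A^*z$. This determines $B$, which we regard as a symmetric operator on $\mathcal E$ of norm at most $1$. The projector $P$ onto $\ker(I-zz^T)T$ is independent of $\A^*z$ and uniformly distributed of rank $N-p+1\ge\beta N/4$. Let $S$ be the projector onto the $\Delta$ coordinates $t_j$. Then $B=S+B'$, where $B'$ acts on $\ker S$ and has trace zero. By orthogonal invariance, the compression of $\E[PSP]$ to $\ker S$ is a multiple of the identity. Hence
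\[
\E\tr(SPBPS)=\E\|SPS\|_F^2\ge\|S\,\E[P]S\|_F^2\ge\beta^2\Delta/16 .
\]
Write $P=OP_0O^T$ with $O$ uniform in $SO(N)$. The trace is $4\sqrt\Delta$-Lipschitz in $O$. By (G3), it is at least $\beta^2\Delta/32$ except with probability $2e^{-cp\rho\beta^5}$.

In that case at least $\beta^2\Delta/64$ eigenvalues of $SPBPS$ are at least $\beta^2/64$. For $f$ in the span of the corresponding eigenvectors, $B(Pf)\ge\beta^2|f|^2/64\ge\beta^2|Pf|^2/64$. In particular, $P$ is injective on this span. We impose the one remaining equation $z^TTe=0$ on its image. With $\ell=\lfloor\beta^2\Delta/64\rfloor-2$, we obtain a subspace $\mathcal F\subseteq\ker T$ such that
\begin{equation}\label{netprop}
\dim\mathcal F\ge\ell+1,\qquad B(f)\ge\beta^2|f|^2/64\ \mbox{ on }\mathcal F,\qquad\sigma_{p-\ell}(T)\ge\beta/28 .
\end{equation}
The last property is Lemma \ref{lem:few}, with a failure probability of the same form.

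\emph{Step 2. All parameters.} Take $\beta^4$-nets of the frames in the spectral norm and of $\theta$ in the maximum norm, and a $\beta^4/\sqrt\rho$-net of the unit vectors $z$. The product net has $e^{O(p\log\rho)}$ points. Since $\rho\beta^5\ge\rho/\log^{10}\rho$, property \eqref{netprop} holds at all of them with high probability.

Given arbitrary parameters, choose a nearby net point, with objects $\mathcal E^0,T^0,B^0,\mathcal F^0$. Put $T=\A\mathcal L|_{\mathcal E^0}$. Lemma \ref{lem:basic}(a) and (c) give $\|T-T^0\|+\|B-B^0\|\lesssim\beta^4$ on $\mathcal E^0$. Let $\mathcal F'$ be spanned by the first $p-\ell$ right singular vectors of $T^0$. As $\dim(\mathcal F^0\oplus\mathcal F')>p$, this sum contains a unit vector $e=f+f'$ with $Te=0$. Then $\beta|f'|/28\le|T^0e|\lesssim\beta^4$. Hence $B(e)\ge\beta^2/64-O(\beta^3)\ge\beta^2/100$.
\end{proof}

\section{LRMR with large groups: Recovery analysis}

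In this section we work on the events of Lemmas \ref{lem:basic} and \ref{lem:curv}.

\subsection{Link between problem \eqref{P} and a weighted problem}

A group is \emph{active} if $X_i\ne0$ and $Y_i\ne0$. We write $x_j,y_j$ for the columns of $X,Y$. For weights $0<w_1\le\cdots\le w_R$, put $D=\diag(w_j)$ and consider
\begin{equation}\label{W}
\min_{X',Y'\in\R^{n\times R}}\ Q(X',Y'):=\frac12\sum_{j=1}^Rw_j(|x_j'|^2+|y_j'|^2),\quad\mbox{s.t.}\quad\A(X'Y'^T)=\A(XY^T).
\end{equation}

\begin{lemma}\label{lem:link}
Let $(X,Y)$ be a local minimizer of \eqref{P} with admissible penalties. Delete the inactive groups. After a rescaling $(X_i,Y_i)\mapsto(\lambda_iX_i,Y_i/\lambda_i)$ and a reordering of the groups, $(X,Y)$ is a local minimizer of \eqref{W} for weights that are constant on each group. Moreover, $X^TX=Y^TY$, and $x_j^Tx_l=0$ whenever $w_j\ne w_l$.
\end{lemma}
\begin{proof}
The concave functions $n_i\phi_1(\sqrt t)$ and $n_i\phi_2(\sqrt t)$ have positive supergradients $\omega_i,\omega_i'$ at $\|X_i\|_F^2$ and $\|Y_i\|_F^2$. With the inactive groups held fixed, the increment of $\Psi$ is at most that of $\frac12\sum_i(\omega_i\|X_i\|_F^2+\omega_i'\|Y_i\|_F^2)$. So the point is a local minimizer of this quadratic under the constraint in \eqref{W}. A rescaling replaces both weights of group $i$ by $\sqrt{\omega_i\omega_i'}$.

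The substitution $(X,Y)\mapsto(XS,YS^{-T})$ preserves the product. Differentiating $Q$ at $S=I$ gives $w_jx_j^Tx_l=w_ly_j^Ty_l$ for all $j,l$. Exchanging $j$ and $l$ yields the last two claims. The same computation appears in \cite[Theorem 3.1]{CSZ26}.
\end{proof}

\subsection{Bounds on the Lagrange multiplier}

The point of the next lemma is that the multiplier is controlled by the single weight $w_J$, however large the later weights are. No constraint qualification is available, so we construct the multiplier by a penalty argument in the manner of \cite{McS73}.

\begin{lemma}\label{lem:mult}
In the setting of Lemma \ref{lem:link}, suppose that $R\ge J$. Then there is $W=\A^*z$ with
\[
WY=XD,\qquad W^TX=YD,\qquad\|W\|\le300\beta^{-2}w_J .
\]
\end{lemma}
\begin{proof}
Rotating columns of equal weight changes neither \eqref{W} nor the claim. So we may assume $X^TX=Y^TY=\diag(d_j)$. Put $w=w_J$ and $I_0=\{j\le J:d_j=0\}$. Let $w_j'=2w$ for $j\in I_0$ and $w_j'=w_j$ otherwise. Take a closed ball centered at $(X,Y)$ in which this point is optimal for \eqref{W}. Let $(X^\mu,Y^\mu)$ minimize over this ball the function
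\[
\frac12\sum_jw_j'(|x_j'|^2+|y_j'|^2)+\sum_{j\notin I_0}\big(|x_j'-x_j|^4+|y_j'-y_j|^4\big)+\frac\mu2|\A(X'Y'^T-XY^T)|^2 .
\]
In this proof, $o(1)$ refers to $\mu\to\infty$. Every cluster point of $(X^\mu,Y^\mu)$ is feasible for \eqref{W}. The first two sums equal $Q$ at $(X,Y)$ and exceed $Q$ elsewhere. Hence $(X^\mu,Y^\mu)\to(X,Y)$, and the minimizer is interior for large $\mu$.

Put $W^\mu=\mu\A^*\A(XY^T-X^\mu(Y^\mu)^T)$. The first order conditions are
\begin{equation}\label{foc}
W^\mu y_j^\mu=w_j'x_j^\mu+o(1),\qquad(W^\mu)^Tx_j^\mu=w_j'y_j^\mu+o(1),
\end{equation}
with no error term for $j\in I_0$. For $\dot X,\dot Y$ supported on the first $J$ columns, the second order condition gives
\begin{equation}\label{soc}
\A\big(\dot X(Y^\mu)^T+X^\mu\dot Y^T\big)=0\quad\Longrightarrow\quad2\langle W^\mu,\dot X\dot Y^T\rangle\le3w\big(\|\dot X\|_F^2+\|\dot Y\|_F^2\big).
\end{equation}

Suppose that $\Lambda:=\|W^\mu\|>300\beta^{-2}w$ for arbitrarily large $\mu$, and let $(u_0,v_0)$ be a leading singular pair of $W^\mu$. By \eqref{foc}, the columns of $X^\mu$ and of $Y^\mu$ indexed by $I_0$ have the same Gram matrix. Rotating these columns is a symmetry of the penalized problem, so we may take this matrix diagonal. Redefine $d_j=|x_j^\mu|^2$ for $j\in I_0$. None of these numbers vanishes, since otherwise $\dot x_j=u_0$, $\dot y_j=v_0$ in \eqref{soc} would give $\Lambda\le3w$. Put $u_j=x_j^\mu/\sqrt{d_j}$ and $v_j=y_j^\mu/\sqrt{d_j}$ for $1\le j\le J$.

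We claim that the Gram matrices of $U=[u_0,\ldots,u_J]$ and $V=[v_0,\ldots,v_J]$ tend to the identity. For two indices outside $I_0\cup\{0\}$ this follows from convergence. Inside $I_0\cup\{0\}$ the vectors are exactly orthonormal, because $\Lambda\ne2w$. Finally, let $l\in I_0\cup\{0\}$, with singular value $\Lambda_l\ge2w$, and let $j$ lie outside. Then \eqref{foc} gives
\[
\Lambda_lu_l^Tu_j=w_jv_l^Tv_j+o(1),\qquad\Lambda_lv_l^Tv_j=w_ju_l^Tu_j+o(1).
\]
Since $w_j\le w$, both inner products tend to zero. This proves the claim.

Relabel the first $J$ columns so that $d_1\ge\cdots\ge d_J$, and put $\theta_j=d_{J_1}/d_j$. Apply Lemma \ref{lem:curv} with $U$, $V$, $(\theta_j)_{j\le J_1}$ and $\A^*z=W^\mu$ to obtain $e$. Define $(\dot x_j,\dot y_j)=(\xi_j,\xi_j')/\sqrt{d_j}$ for $j\le J_1$, and $(\dot x_j,\dot y_j)=t_j(u_0,v_0)/\sqrt{d_j}$ for $J_1<j\le J$. Then $\dot X(Y^\mu)^T+X^\mu\dot Y^T=\mathcal L(e)$, so \eqref{soc} applies. Multiply it by $d_{J_1}$, and use $\theta_j\le1$ for $j\le J_1$ and $\theta_j\ge1$ for $j>J_1$. We get
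\begin{align*}
0&\le\sum_{j\le J_1}\theta_j\big(3w(|\xi_j|^2+|\xi_j'|^2)-2\xi_j^TW^\mu\xi_j'\big)+2\sum_{j>J_1}\theta_jt_j^2(3w-\Lambda)\\
&\le3w-\Lambda B(e)<0,
\end{align*}
a contradiction. Thus $\|W^\mu\|\le300\beta^{-2}w$ for all large $\mu$. By \eqref{foc}, any cluster point $W$ has the required properties. For the columns in $I_0$, both sides of the two identities vanish.
\end{proof}

\begin{lemma}\label{lem:tail}
In the setting of Lemma \ref{lem:mult}, let $\rank(M)\le r$ and $H=XY^T-M$. For $0\le j<R$,
\[
w_{j+1}\|H\|_{>j+2r}\le300\beta^{-2}w_J\big(\sqrt r\|H\|_F+3\sqrt\rho\,|\A(H)|\big).
\]
\end{lemma}
\begin{proof}
Let $P_1,P_2$ project onto the orthogonal complements of the column and row spaces of $M$. Since $P_1M=0$ and $WY=XD$,
\[
\sum_lw_l|P_1x_l|^2=\langle W,P_1H\rangle=\langle z,\A(H)\rangle-\langle W,(I-P_1)H\rangle\le\|W\|\big(3\sqrt\rho\,|\A(H)|+\sqrt r\|H\|_F\big),
\]
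where we used Lemma \ref{lem:basic}(c). The same bound holds for $\sum_lw_l|P_2y_l|^2$. The average of the two sums is at least $w_{j+1}\|E\|_*$, where $E=\sum_{l>j}P_1x_ly_l^TP_2$. Finally, $H-E=(H-P_1HP_2)+\sum_{l\le j}P_1x_ly_l^TP_2$ has rank at most $j+2r$. Hence $\|E\|_*\ge\|H\|_{>j+2r}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gen}}

Apply Lemma \ref{lem:link}, and put $H=XY^T-M$ and $h=\lfloor\rho-(1+\eta)k_*\rfloor$. No subsum of group sizes lies strictly between $h$ and $J$. So either $R\le h$, and then $\|H\|_{>h+2r}=0$, or $R\ge J$ and the columns $h+1$ and $J$ belong to the same group. In the second case $w_{h+1}=w_J$, and the weights cancel in Lemma \ref{lem:tail}. In both cases,
\[
\|H\|_{>h+2r}/\sqrt\rho\lesssim L^4\big(\kappa^{-1/2}\|H\|_F+|\A(H)|\big).
\]
Lemma \ref{lem:iso} applies to the index $h+2r$ with $a=1+\eta/2$ and some fixed $\alpha<1/2$. It gives
\[
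\|H\|_F\lesssim L^4\kappa^{\alpha-1/2}\|H\|_F+L^4\kappa^\alpha|\A(H)|.
\]
For large $\kappa$, we conclude that $\|H\|_F\le\frac12\sqrt\kappa|\A(H)|\le\sqrt\kappa\,\sigma$. \qed

\subsection{Proof of Theorem \ref{thm:pow}}

We first describe the local minimizers of $(P_{q,k})$.

\begin{lemma}\label{lem:rank}
Fix $q\in(0,1)$. With high probability, the following holds for all $M$, all $k\le\rho/4$ and every local minimizer of $(P_{q,k})$, with $C=XY^T$. After rotations within groups, the $R$ active columns satisfy $X^TX=Y^TY=\diag(\sigma_j(C))$. The weight of the $i$th group can be taken to be $\bar\sigma_i(C)^{q-1}$, and $R\le2L\rho$.
\end{lemma}
\begin{proof}
Minimality under $(X_i,Y_i)\mapsto(\lambda X_i,Y_i/\lambda)$ gives $\|X_i\|_F=\|Y_i\|_F$ for active groups. So Lemma \ref{lem:link} needs no rescaling, the weights are proportional to $\|X_i\|_F^{2q-2}$, and $\Gamma:=X^TX=Y^TY$. Rotate within groups so that each diagonal block of $\Gamma$ is diagonal with nonincreasing entries.

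Let columns $j$ and $l$ lie in groups $i<i'$, so that $\|X_i\|_F\ge\|X_{i'}\|_F$. Rotating these two columns in both factors by an angle $\theta$ moves the amount $\Gamma_{jl}\sin2\theta+(\Gamma_{ll}-\Gamma_{jj})\sin^2\theta$ from $\|X_{i'}\|_F^2$ to $\|X_i\|_F^2$, and likewise for $Y$. By strict concavity of $t^q$, any positive amount lowers $\Psi$. Hence $\Gamma_{jl}=0$ and $\Gamma_{ll}\le\Gamma_{jj}$. This proves the first two claims.

Let $R_0=\lceil L\rho\rceil$. For an $n\times R_0$ frame $U$, put $\A_U(Z)=\A(UZ^T)$. By Lemma \ref{lem:few}, $\sigma_{p-\ell}(\A_U)\ge\sqrt L/8$ except with probability $2e^{-p\ell L/256}$. By Lemma \ref{lem:basic}(a), $\|\A_U-\A_{U'}\|\lesssim\sqrt L\|U-U'\|$. A net of small constant mesh has $e^{O(pL)}$ points. So for a large constant $\ell$, with high probability $\sigma_{p-\ell}(\A_U)\ge\sqrt L/16$ for all $U$.

Suppose that $R>2L\rho$. Then the last $\ell+1$ active groups, with index set $I$, lie after column $R_0$. In particular $d:=\sigma_{R_0}(C)>0$. Let $U$ consist of the first $R_0$ normalized columns of $X$. Choose $E=\sum_{i\in I}t_iX_iY_i^T\ne0$ such that $\A(E)$ is orthogonal to the last $\ell$ left singular vectors of $\A_U$. Since $\rank(E)\lesssim\rho$, there is $Z=[z_1,\ldots,z_{R_0}]$ with $\A_U(Z)=-\A(E)$ and $\|Z\|_F^2\lesssim\|E\|_F^2/L$. Define $\dot Y$ by $\dot y_j=z_j/|x_j|$ for $j\le R_0$, by $\dot Y_i=t_iY_i$ for $i\in I$, and by zero elsewhere. Then $\A(X\dot Y^T)=0$.

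Rebalance the groups of the feasible point $(X,Y+\varepsilon\dot Y)$. This shows that the function $\sum_i\|X_i\|_F^q\|Y_i+\varepsilon\dot Y_i\|_F^q$ has a local minimum at $\varepsilon=0$. Its second derivative yields
\[
0\le\sum_i\bar\sigma_i(C)^{q-1}\Big(\|\dot Y_i\|_F^2-(2-q)\frac{\langle\dot Y_i,Y_i\rangle^2}{\|Y_i\|_F^2}\Big)\le\frac{w_{R_0}}d\big(\|Z\|_F^2-(1-q)\|E\|_F^2\big).
\]
Here we used the monotonicity of the weights, $|x_j|^2\ge d$ for $j\le R_0$, and $\|E\|_F^2\le d\sum_{i\in I}t_i^2\|Y_i\|_F^2$. The right side is negative for large $L$, a contradiction.
\end{proof}

Now suppose that $H=C-M\ne0$ at a local minimizer. We have $\A(H)=0$. Put $\tau=\|H\|_F/\sqrt\rho$ and $h=\lfloor\rho-(1-q+\eta)k_*\rfloor$. By Lemma \ref{lem:iso} with $a=1-q+\eta/2$, there is a fixed $\alpha<1/(2(1-q))$ such that
\[
\|C\|_{>h}\ge\|H\|_{>h+r}\ge\kappa^{-\alpha}\rho\tau>0.
\]
Thus $R>h$, and so the columns $h+1,\ldots,J$ lie in one active group $i$. Since $\|C\|_{>h}\le R\,\bar\sigma_i(C)$, Lemma \ref{lem:rank} gives $\bar\sigma_i(C)\ge\tau/(2L\kappa^\alpha)$.

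Let $j=\lfloor\rho/2\rfloor$. Every column $l$ in the group of column $j+1$ has $l>\rho/4$, and hence $\sigma_l(C)\le\sigma_{l-r}(H)\le3\tau$. Consequently,
\[
w_J/w_{j+1}\le(6L\kappa^\alpha)^{1-q}.
\]
On the other hand, Lemma \ref{lem:iso} with a large fixed $a$ gives $\|H\|_{>j+2r}\ge\kappa^{-\alpha'}\sqrt\rho\|H\|_F$, for any fixed $\alpha'>0$. Lemma \ref{lem:tail} then gives $w_J/w_{j+1}\ge\beta^2\kappa^{1/2-\alpha'}/300$. The two bounds contradict each other when $\alpha'<1/2-(1-q)\alpha$. \qed

\section{LRMR with small groups: Spurious local minimizers}

In this section $M$ is as in Theorem \ref{thm:neg}. By homogeneity we assume $\|M\|_F=1$, and we put $\bm b=\A(M)$. We first find many well conditioned approximate solutions of rank slightly below $\rho$. We then show that each of them is surrounded by a barrier of $g$.

\subsection{Approximate solutions below the interpolation rank}

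The proof of the next lemma combines a planted model, as in \cite{AC08}, with a second moment bound amplified by concentration, as in \cite{Fri90}.

\begin{lemma}\label{lem:plant}
Fix $\alpha>1/2$, $\zeta\in(0,1)$ and $\lambda\ge4/\sqrt\zeta$. Put $\epsilon=\kappa^{-\alpha}$ and $K=\sqrt\kappa L^3$. Let $h=(1-\gamma)\rho$ be an integer, and suppose that
\[
\gamma\ge\beta,\qquad\gamma\log(1/\epsilon)\le\tfrac12\log2-\zeta,\qquad n\ge\rho\epsilon^{-4}.
\]
With high probability, there are at least $e^{\zeta p/8}$ matrices $C_0=\lambda UV^T/\sqrt h$, with $n\times h$ frames $U,V$ and mutual Frobenius distances at least $\lambda/2$, that satisfy $|\A(C_0)-\bm b|\le3\lambda\epsilon$ and
\begin{equation}\label{cond}
\|E\|_F\le K\big(|\A(E)|+\|E_\perp\|_*/\sqrt\rho\big)\quad\mbox{for all }E.
\end{equation}
Here $E_\perp=(I-UU^T)E(I-VV^T)$.
\end{lemma}
\begin{proof}
With high probability $1/2\le|\bm b|\le2$, and we condition on such a $\bm b$. The restriction of $\A$ to the hyperplane $M^\perp$ remains Gaussian. Let $\theta=(U,V)$ be a pair of independent uniform frames with $U^TM=0$ and $MV=0$. They lie in spaces of dimension $n'=n-\rank(M)$. Put $Z_\theta=UV^T/\sqrt h$. Call $\theta$ \emph{good} if $|\A(\lambda Z_\theta)-\bm b|\le2\lambda\epsilon$ and \eqref{cond} holds with $K/2$.

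\emph{Step 1. The planted model.} Let $\mathbb P_\theta$ be the law of $\A$ obtained by giving $\A(Z_\theta)$ the distribution $N(\bm b/\lambda,\epsilon^2I/p)$ and leaving the orthogonal directions unchanged. Let $f_\theta$ be its density with respect to the original law. We show that $\theta$ is good with $\mathbb P_\theta$-probability $1-o(1)$.

The residual bound is clear, and it implies $|\A(Z_\theta)|\ge1/(3\lambda)$. Rescale $\A(Z_\theta)$ to have the length of an independent $N(0,I/p)$ vector, which is at most $2$ with probability $1-o(1)$. Up to an independent uniform rotation of $\R^p$, the resulting map $\tilde\A$ on $M^\perp$ has independent $N(0,1/p)$ entries. The space $\{E_\perp=0\}$ has dimension at most $2nh$. So the set $\{E\in M^\perp:\|E\|_F=1,\ \|E_\perp\|_*\le\beta\sqrt\rho/8\}$ has width at most
\[
\sqrt{2nh}+\beta\sqrt{n\rho}/4\le(1-\beta/4)\sqrt p .
\]
By (G1), with probability $1-o(1)$ the map $\tilde\A$ satisfies
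\begin{equation}\label{cond0}
\|E\|_F\lesssim\beta^{-1}\big(|\tilde\A(E)|+\|E_\perp\|_*/\sqrt\rho\big)\quad\mbox{for all }E\in M^\perp .
\end{equation}
We have $\A=\tilde\A S$ on $M^\perp$, where $S$ multiplies the $Z_\theta$ component by a factor at least $1/(6\lambda)$ and preserves $E_\perp$. Hence \eqref{cond0} also holds for $\A$. For general $E$, the identity $M_\perp=M$ gives
\[
|\langle E,M\rangle|\le\|M\|\|E_\perp\|_*\le\sqrt{\kappa L}\,\|E_\perp\|_*/\sqrt\rho .
\]
Apply \eqref{cond0} to $E-\langle E,M\rangle M$, and use $|\bm b|\le2$ and $\|M\|_*\le\sqrt\rho$. This proves \eqref{cond} with the constant $O(\sqrt\kappa L^{5/2})\le K/2$.

\emph{Step 2. The second moment.} For two parameters $\theta,\theta'$, put
\[
\omega=\langle Z_\theta,Z_{\theta'}\rangle=\frac1h\langle U^TU',V^TV'\rangle,\qquad u=\frac1{2h}\big(\|U^TU'\|_F^2+\|V^TV'\|_F^2\big),
\]
so that $|\omega|\le u\le1$. Let $\nu=1-\epsilon^2$. The vectors $\A(Z_\theta)$ and $\A(Z_{\theta'})$ have correlation $\omega$. A Gaussian integration (Mehler's formula) gives
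\[
\E_\A[f_\theta f_{\theta'}]=(1-\nu^2\omega^2)^{-p/2}\exp\Big(\frac{p|\bm b|^2\omega}{\lambda^2(1+\nu\omega)}\Big)\le(1-\nu u)^{-p/2}(1+\nu u)^{-p/2}e^{\zeta pu/4}.
\]
Put $t=h(n'-3h)$, so that $0\le p-2t\le(\gamma+4\rho/n)p$. By the weighted arithmetic--geometric mean inequality, $1-\nu u\ge\epsilon^{2u}$ and $1+\nu u\ge(1+\nu)^u$. Also $1-\nu u\ge1-u$. Therefore
\begin{equation}\label{pair}
\E_\A[f_\theta f_{\theta'}]\le(1-u)^{-t}\epsilon^{-(p-2t)u}(1+\nu)^{-pu/2}e^{\zeta pu/4}\le(1-u)^{-t}e^{-\zeta pu/2},
\end{equation}
where the last step uses the hypothesis on $\gamma\log(1/\epsilon)$.

Let $\Lambda_U=\det(I-U'^TUU^TU')$, and define $\Lambda_V$ likewise. The arithmetic--geometric mean inequality gives $(1-u)^{2h}\ge\Lambda_U\Lambda_V$. The independent variables $\Lambda_U,\Lambda_V$ have Wilks' distribution \cite{Mui82}. That is, each is distributed as a product of independent $\mathrm{Beta}(a_i,h/2)$ variables, where $a_i=(n'-h-i+1)/2$ and $1\le i\le h$. For $x=(n'-3h)/2$, the moment of order $-x$ of the $i$th factor is
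\[
\frac{\Gamma(a_i+h/2)}{\Gamma(a_i)}\cdot\frac{\Gamma(a_i-x)}{\Gamma(a_i-x+h/2)}\le\Big(\frac nh\Big)^{h/2}.
\]
Indeed, $a_i+h/2\le n/2$, $a_i-x\ge(h+1)/2$, and $\log(y-\frac12)\le\Gamma'(y)/\Gamma(y)\le\log y$ for $y>\frac12$. Consequently,
\begin{equation}\label{wilks}
\E_{\theta,\theta'}(1-u)^{-t}\le\Theta:=(n/h)^{h^2},\qquad\log\Theta\le\frac p2\cdot\frac\rho n\log\frac n\rho=o(p\epsilon^2).
\end{equation}

\emph{Step 3. Counting.} Let
\[
\mathcal Z=\E_\theta[f_\theta\mathbf 1_{\theta\ {\rm good}}],\qquad\mathcal Z_2=\E_{\theta,\theta'}[f_\theta f_{\theta'}\mathbf 1_{\omega\ge1/2}].
\]
By Step 1, \eqref{pair} and \eqref{wilks}, we have $\E\mathcal Z\ge3/4$, $\E\mathcal Z^2\le\Theta$ and $\E\mathcal Z_2\le\Theta e^{-\zeta p/4}$. Let $\mathcal N(\A)$ be the largest number of matrices $Z_\theta$ with $\theta$ good and mutual distances greater than $1/2$. The good parameters split into $\mathcal N$ classes within which $\omega\ge1/2$. So $\mathcal Z^2\le\mathcal N\mathcal Z_2$ by the Cauchy--Schwarz inequality. Let $\Omega=\{\mathcal N\ge e^{\zeta p/8}\}$. Then
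\[
\E[\mathcal Z\mathbf 1_{\Omega^c}]\le(\Theta e^{-\zeta p/8})^{1/2}\le1/4.
\]
Hence $\E[\mathcal Z\mathbf 1_\Omega]\ge1/2$, and so $\mathbb P(\Omega)\ge1/(4\Theta)$.

\emph{Step 4. Concentration.} By (G2), except with probability $4\Theta e^{-p\epsilon^2/4}\le e^{-\sqrt n}$, there is $\A'\in\Omega$ with $\A'(M)=\bm b$ and $\|\A-\A'\|_F\le\epsilon$. Here we used $p\epsilon^2\ge2\rho^{3/2}\sqrt n$. Since $K\epsilon\le1$, every parameter that is good for $\A'$ has the two stated properties for $\A$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:neg}}

Let $h=(1-\gamma)\rho$ be the largest multiple of $k$ that is at most $(1-\beta)\rho$. We choose $\epsilon=\kappa^{-\alpha}$ and a radius $\delta=\kappa^{-\alpha'}$ according to two cases.

Case 1. $k<\beta\rho$. Then $\gamma\le2\beta$. Take $\alpha'=2/(1-q)$ and $\alpha=\alpha'+2/q=2/(q(1-q))$. We have $\gamma\log(1/\epsilon)=o(1)$.

Case 2. $k\ge\beta\rho$. By hypothesis, $\gamma\le(\vartheta-\eta)/\log_2\kappa$. Fix $\alpha\le2/(q(1-q))$ and $\alpha'$ such that
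\[
\frac1{2\vartheta}<\alpha'+\frac12<\alpha<\frac1{2(\vartheta-\eta)}.
\]
Then $\alpha'>1/2$ and $q(\alpha'+1/2)<\alpha'$. Also $\gamma\log(1/\epsilon)\le\alpha(\vartheta-\eta)\log2$, a constant below $\frac12\log2$.

In both cases $K\epsilon=o(\delta)$ and $K\delta=o(1)$. By \eqref{dim}, Lemma \ref{lem:plant} applies with some fixed $\zeta$. We take $\lambda$ so large that also $\lambda^q\ge4$. Let $C_0=\tau UV^T$, with $\tau=\lambda/\sqrt h$, be one of the resulting matrices. Then $g(C_0)=h\tau^q$. Consider the compact set
\[
\mathcal B=\{C:\A(C)=\bm b,\ \|C-C_0\|_F\le\delta\}.
\]

\emph{An inner point.} By Lemma \ref{lem:basic}(d), there is $E_1$ with $\A(C_0+E_1)=\bm b$, $\rank(E_1)\le9\rho$ and $\|E_1\|_F\le6\lambda\epsilon<\delta$. By H\"older's inequality, every matrix satisfies
\begin{equation}\label{gup}
g(E)\le(\rank(E)+k)^{1-q/2}\|E\|_F^q .
\end{equation}
Factorizing $C_0$ and $E_1$ in disjoint sets of groups, we get
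\begin{equation}\label{inner}
g(C_0+E_1)\le g(C_0)+g(E_1)\le g(C_0)+O(\rho^{1-q/2}\epsilon^q).
\end{equation}

\emph{The first $h$ singular values.} We use Jensen's inequality on each block, the bound $x^q\ge\tau^q-\tau^{q-1}|x-\tau|$, and Mirsky's inequality. For every $C\in\mathcal B$ they give
\begin{equation}\label{head}
k\sum_{i\le h/k}\bar\sigma_i(C)^q\ge\sum_{j\le h}\sigma_j(C)^q\ge h\tau^q-\tau^{q-1}\sqrt h\,\delta\ge g(C_0)-\rho^{1-q/2}\delta .
\end{equation}

\emph{The remaining singular values.} Let $C\in\mathcal B$ with $\|C-C_0\|_F=\delta$. Let $C'$ be a best approximation of $C$ of rank at most $h$. Then $\|C-C'\|_F\le\delta$ and $\|C'-C_0\|_F\le2\delta$. Let $\Pi$ project onto an $h$-dimensional space containing the columns of $C'$. We have
\[
\|(I-UU^T)\Pi\|_F=\|(I-\Pi)U\|_F=\|(I-\Pi)(C_0-C')\|_F/\tau\le2\delta/\tau
\]
and $\|C'(I-VV^T)\|_F\le2\delta$. Hence $\|C'_\perp\|_*\le4\delta^2/\tau\le4\delta^2\sqrt\rho$. Now \eqref{cond} with $E=C-C_0$ gives $\delta\le K(3\lambda\epsilon+4\delta^2+\|C\|_{>h}/\sqrt\rho)$. It follows that
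\[
\|C\|_{>h}\ge\sqrt\rho\,\delta/(2K).
\]
Put $g_+=k\sum_{i>h/k}\bar\sigma_i(C)^q$. In Case 1, Jensen's and H\"older's inequalities give
\[
g_+\ge\sum_{j>h}\sigma_j(C)^q\ge\frac{\|C\|_{>h}^{2-q}}{\|C-C'\|_F^{2-2q}}\ge\rho^{1-q/2}\frac{\delta^q}{4K^2}=\rho^{1-q/2}\kappa^{-q\alpha'-1-o(1)}.
\]
In Case 2, the subadditivity of $t^q$ gives
\[
g_+\ge k^{1-q}\|C\|_{>h}^q\ge\rho^{1-q/2}\beta\Big(\frac\delta{2K}\Big)^q=\rho^{1-q/2}\kappa^{-q(\alpha'+1/2)-o(1)}.
\]
In both cases, the choice of the exponents ensures that $\rho^{1-q/2}(\delta+\epsilon^q)=o(g_+)$. By \eqref{inner} and \eqref{head}, $g(C)>g(C_0+E_1)$.

\emph{Conclusion.} A minimizer $\hat C$ of the continuous function $g$ on $\mathcal B$ therefore has $\|\hat C-C_0\|_F<\delta$. So it is a local minimizer of $g$ on $\{\A(C)=\bm b\}$. By \eqref{head} and \eqref{gup},
\[
g(\hat C)\ge(\lambda^q-o(1))\rho^{1-q/2}>2\rho^{1-q/2}\ge g(M).
\]
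Since $\lambda\ge4$ and $\delta=o(1)$, the minimizers obtained from different $C_0$ are at distance at least $1$ from $M$ and from each other. Finally, the singular value decomposition gives $\hat C=XY^T$ with $\Psi(X,Y)=G(\hat C)$. Every nearby feasible pair satisfies $\Psi(X',Y')\ge G(X'Y'^T)\ge G(\hat C)$. Hence $(X,Y)$ is a spurious local minimizer of $(P_{q,k})$. \qed

\section{Conclusions}

We have shown that grouping the columns changes the local minimizers of the recovery problem, and not only the speed of the algorithm. Under Gaussian measurements, Schatten-$q$ regularizers have exponentially many spurious local minimizers. Groups that step over a short window at the interpolation rank remove all of them. For $1/2\le q<1$, the least group size that does so is asymptotically $(1-q)\rho/\log_2\kappa$.

For $q<1/2$, our bounds place the constant between $1/2$ and $1-q$, and we have not determined it. The results concern square matrices and large oversampling ratios, where the nuclear norm also succeeds. Entrywise sampling is not covered, and we make no claim about which local minimizer a particular algorithm reaches when the groups are small.

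\appendix

\section{Proof of Theorem \ref{thm:formula}}\label{app}

\begin{proof}
The function $\psi$ is concave and nondecreasing, being an infimum of such functions, and $\psi(0)=0$. Distributing a singular value decomposition of $C$ over the groups and rescaling each group proves $G(C)\le\sum_in_i\psi(a_i^\pi)$ for every $\pi$.

Conversely, let $C=XY^T$ and $t_i=\|X_i\|_F\|Y_i\|_F\ge\|X_iY_i^T\|_*$. Then $\Psi(X,Y)\ge\sum_in_i\psi(t_i)$. We linearize and use the inequality behind the factorized weighted nuclear norm (compare \cite{IOV20}). For $t_i>0$, let $w_i\ge0$ be a supergradient of $n_i\psi$ at $t_i$. Order these groups by increasing $w_i$, and put the groups with $t_i=0$ last. The block sums $a_i$ of the latter vanish. The first $j$ groups contribute a matrix of rank at most $n_1+\cdots+n_j$, so $\sum_{i>j}a_i\le\sum_{i>j}t_i$ for all $j\ge0$. Summation by parts gives $\sum_{t_i>0}w_i(a_i-t_i)\le0$. By concavity, $\sum_in_i\psi(a_i)\le\sum_in_i\psi(t_i)\le\Psi(X,Y)$.
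\end{proof}

\end{document}
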